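# How Local Can Gradient Norm Clipping Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized gradient norm clipping differs from layer-wise optimizers such as Scion through a single number, the dual norm of the gradient summed over all $D$ layers. This work determines what that number is worth under non-Euclidean $(L_0,L_1)$-smoothness. Suppose that each layer sees only its own gradients and that the method never returns a point worse than its start. We show that the optimal number of gradient queries for reaching $\varepsilon$-stationarity from an initial gap $\Delta$ is

$$\Theta\Big(\frac{L_1\Delta}{\varepsilon}\,\max_{j\ge1}\Big(\frac{D^jL_0}{L_1\varepsilon}\Big)^{1/(2^j-1)}\Big)$$

for every choice of layer norms. At high accuracy this is $D$ times the cost of clipping. The optimal method replaces the flat part of the clipping function by a cube root, then a seventh root, and so on. Allowing the objective to increase does not let deterministic local methods recover the adaptivity of clipping. A shared random seed does: we construct a local method that attains the rate of global clipping, up to absolute constants, after a burn-in depending only on $D$.

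## 1 Introduction

Pethick et al. [1] recently combined steepest descent with the unconstrained conditional gradient method (uCG) behind Scion [2]. Their hybrid, generalized gradient norm clipping (GGNC), has two advantages over uCG. It decreases the objective at every step, and its stepsize does not have to be tuned to the initial gap or the horizon.

They also point out a structural cost [1, Sec. 3.1]. Under the max-norm over layers, each layer can compute its uCG update from its own gradient, whereas the dual norm in GGNC involves every layer. Ordinary oracle complexity cannot tell whether this cost is necessary, because tuned uCG already has the same rate as GGNC. We therefore ask:

> *Can a method whose layers never exchange information keep the descent and the adaptivity of clipping? If not, how much must it lose?*

We allow arbitrary update rules with unlimited memory. Our contributions are the following.

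1. We determine, up to absolute constants, the complexity of local methods that never end above their initial value (Theorems 4.1 and 4.2). It has infinitely many regimes, and ordinary per-layer clipping does not attain it (Corollary 4.4).
2. We show that deterministic local methods cannot adapt to the gap, even when they may increase the objective. If the gap is known up to a factor $\kappa\le D^{4/3}$, none improves on the rate of uCG with a compromise stepsize (Theorem 4.5).
3. We show that shared randomness removes this obstruction (Theorem 4.7). The main tool is an identity that splits the curvature of a joint step into shares that the layers can measure separately.

**Table 1.** A method is *safe* if its output is never worse than its start. The quantities $N_{\rm glob}$ and $N_{\rm loc}$ are defined in (2) and (5).

| Method | Local | Safe | Guarantee | Reference |
|---|---|---|---|---|
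| GGNC | no | yes | $O(N_{\rm glob})$ queries, untuned | [1] |
| uCG | yes | no | $O(N_{\rm glob})$ queries, tuned | [1] |
| Best safe local method | yes | yes | $\Theta(N_{\rm loc})$ queries | Thms. 4.1, 4.2 |
| Best deterministic local method, gap known up to $\kappa\le D^{4/3}$ | yes | not required | rate worse by $\Theta(\kappa^{1/4})$ when $L_1=0$ | Thm. 4.5 |
| Algorithm 2 | yes | no | rate of GGNC after a burn-in, untuned | Thm. 4.7 |

## 2 Preliminaries

Let $\mathcal X=\mathcal W_1\times\dots\times\mathcal W_D$ be a product of $D\ge2$ nonzero finite-dimensional normed spaces. Absorbing any layer radii into the norms, we have

$$\|x\|=\max_l\|x_l\|,\qquad \|g\|_*=\sum_l\|g_l\|_* .$$

The linear minimization oracle of a layer satisfies $\|\operatorname{lmo}(g_l)\|\le1$ and $\langle g_l,\operatorname{lmo}(g_l)\rangle=-\|g_l\|_*$.

Fix $L_0>0$ and $L_1\ge0$, with the convention $1/0=\infty$. As in [1], $f$ is *$(L_0,L_1)$-smooth* if

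$$\|\nabla f(x)-\nabla f(y)\|_*\le\big(L_0+L_1\|\nabla f(x)\|_*\big)\|x-y\|\quad\text{whenever }\|x-y\|\le 1/L_1. \tag{1}$$

All methods start at $x^1=0$. Let $\mathcal F$ be the class of $(L_0,L_1)$-smooth functions that are bounded below. Let $\mathcal F(\Delta)$ consist of those with $f(0)-\inf f\le\Delta$.

Writing $g^k=\nabla f(x^k)$, the two methods of [1] are

$$x_l^{k+1}=x_l^k+\gamma\rho\operatorname{lmo}(g_l^k),\tag{uCG}$$

$$x_l^{k+1}=x_l^k+\gamma\min\Big\{\rho,\sum_i\|g_i^k\|_*\Big\}\operatorname{lmo}(g_l^k).\tag{GGNC}$$

Let $\bar x^n$ be uniform on $x^1,\dots,x^n$. With parameters depending only on $L_0$ and $L_1$, the proof of [1, Thm. 4.3] shows that GGNC satisfies

$$\mathbb E\|\nabla f(\bar x^n)\|_*=O\big(\sqrt{L_0\Delta/n}+L_1\Delta/n\big)$$

on every $\mathcal F(\Delta)$. It therefore reaches accuracy $\varepsilon$ in $O(N_{\rm glob})$ steps, where

$$N_{\rm glob}:=\frac{L_0\Delta}{\varepsilon^2}+\frac{L_1\Delta}{\varepsilon}.\tag{2}$$

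**Definition 2.1.** A method with $n$ queries and a random seed $\xi$ is *local* if

$$x_l^{k+1}=\mathsf A_l^k\big(\xi,\nabla_lf(x^1),\dots,\nabla_lf(x^k)\big),\qquad k=1,\dots,n,$$

for arbitrary measurable maps $\mathsf A_l^k$. Its output is $\hat x=x^{n+1}$. It is *safe* if $f(\hat x)\le f(0)$ for every $f\in\mathcal F$ and every value of $\xi$.

Adam, LARS, Shampoo, Muon and Scion are local under any preset schedule, provided no global clipping is added. The value of the objective is itself a global number and is not available. Every descent method is safe. Safety is much weaker than descent, since it places no restriction on the queries.

**Observation I.** Under (1), the curvature that one layer meets depends on the gradients of the others. Suppose one layer has gradient norm $a$ and moves a distance $t$, while the others have gradient norm $b$. This move can cost about $L_1Db\,t^2$, which exceeds the layer's own gain $at$ once $b>a/(DL_1t)$. The other layers must then cover the loss by moving about $L_1t^2$. The same reasoning applies to their move in turn. This recursion is the source of the exponents $1/(2^j-1)$.

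**Observation II.** Symmetry of the Hessian allows curvature to be shared out. Let $\omega$ have density $\frac12\operatorname{sech}(\pi\omega/2)$, whose characteristic function is $\operatorname{sech}$. Let $\zeta$ be independent and uniform on $[0,2\pi]$. Given step lengths $r\in[0,\infty)^D$, put

$$z_l=\cos(\omega\log r_l+\zeta),\qquad\text{with } z_l=0\text{ if }r_l=0.$$

For $r_l,r_i>0$,

$$\mathbb E[z_lz_i]=\tfrac12\operatorname{sech}\big(\log(r_l/r_i)\big)=\frac{r_lr_i}{r_l^2+r_i^2}.$$

Pairing the terms $(l,i)$ and $(i,l)$ gives, for every symmetric matrix $H$,

$$\mathbb E\sum_l r_l^2\,z_l(Hz)_l=\sum_{l,i:\ r_l,r_i>0}H_{li}\,r_lr_i\,\frac{r_l^2}{r_l^2+r_i^2}=\tfrac12 r^\top Hr.\tag{3}$$

Layer $l$ can read its share $z_l(Hz)_l$ from its own block of a gradient difference. The absolute values of the shares sum to at most $\|H\|_{\infty\to1}$, however unequal the step lengths are.

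## 3 Method

Observation I leads to the profile

$$\psi(a):=\min_{j\ge1}\psi_j(a),\qquad \psi_j(a):=\frac1{L_1}\Big(\frac{L_1a}{D^{j-1}L_0}\Big)^{1/(2^j-1)}.\tag{4}$$

Here $\psi_1(a)=a/L_0$. When $L_1=0$ we set $\psi(a)=\psi_1(a)=a/L_0$.

**Algorithm 1 (Root clipping).** Iterate $x^{k+1}=T(x^k)$, where

$$T(x)_l:=x_l+\tfrac13\,\psi\big(\|\nabla_lf(x)\|_*\big)\operatorname{lmo}(\nabla_lf(x)),$$

and return $\bar x^n$.

**Randomized case.** In the second method, each layer learns its step length from the ratio of its accumulated gradient norms to its accumulated curvature shares. Each round uses four gradient queries and ends with a step of Algorithm 1, which handles very large gradients.

**Algorithm 2 (Shared-seed clipping).** The inputs are an integer $m\ge0$ and a real number $0<\mu\le\rho$, where

$$K=D^m,\qquad \rho=\frac{D^{-2^{-m-1}}}{12L_1},\qquad \mu_k=\frac{\mu}{2KDk},\qquad h_k=\frac{\mu_k}{KD^2}.$$

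Initialize $A_l^0=0$ and $B_l^1=6KL_0$. In round $k=1,\dots,n$, the seed supplies independent variables $\omega$ and $\zeta$ as above, $t\in[0,1]$ with density $2(1-t)$, and $u$ uniform on $[-\mu_k,\mu_k]^D$. Each layer computes:

1. $a_l\leftarrow\|\nabla_lf(x^k)\|_*$, $\ v_l\leftarrow\operatorname{lmo}(\nabla_lf(x^k))$, $\ A_l^k\leftarrow A_l^{k-1}+a_l$
2. $r_l\leftarrow\min\{\rho,\ A_l^k/(8B_l^k)\}$, and $z_l$ as in Observation II
3. $y_l\leftarrow x_l^k+(tr_l+u_l)v_l$, $\ y_l'\leftarrow y_l+h_kz_lv_l$
4. $c_l\leftarrow z_l\langle\nabla_lf(y')-\nabla_lf(y),v_l\rangle/h_k$
5. $B_l^{k+1}\leftarrow B_l^k+|c_l|+6L_0/D$
6. $\tilde x_l\leftarrow x_l^k+r_lv_l$, $\ x_l^{k+1}\leftarrow T(\tilde x)_l$

Return $\bar x^n$.

Both algorithms are local, with the returned index drawn from the seed.

### 3.1 Norm choices

All results hold for arbitrary layer norms and widths. With scalar layers they concern coordinate-wise methods in the $\ell_\infty$ geometry of Clipped Sign. With spectral and sign norms on the layers they concern the geometry of unconstrained ClippedScion [1].

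## 4 Analysis

Proofs are in the appendix.

### 4.1 Safe methods

Define

$$N_{\rm loc}:=\frac{\Delta}{\varepsilon\,\psi(\varepsilon/D)}=\max\Big\{\frac{DL_0\Delta}{\varepsilon^2},\ \frac{D^{2/3}L_0^{1/3}L_1^{2/3}\Delta}{\varepsilon^{4/3}},\ \frac{D^{3/7}L_0^{1/7}L_1^{6/7}\Delta}{\varepsilon^{8/7}},\ \dots\Big\}.\tag{5}$$

For $L_1>0$ this is the expression in the abstract. A single convex function is hard for all safe local methods.

**Theorem 4.1.** *Let $\Delta,\varepsilon>0$ satisfy $N_{\rm glob}\ge16$. There is a convex $f\in\mathcal F(\Delta)$ on which every safe local method with $1\le n\le N_{\rm loc}/4096$ queries has*

$$\|\nabla f(\hat x)\|_*=2\varepsilon$$

*for every seed. The method may depend on $D,L_0,L_1,\Delta,\varepsilon$ and $n$.*

A memoryless descent method matches this bound.

**Theorem 4.2.** *Let $f\in\mathcal F(\Delta)$. For every $x$, with $G=\|\nabla f(x)\|_*$,*

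$$f(T(x))\le f(x)-\tfrac1{24}\,G\,\psi(G/D).\tag{6}$$

*Hence Algorithm 1 is safe, and $\mathbb E\|\nabla f(\bar x^n)\|_*\le\varepsilon$ whenever $n\ge96N_{\rm loc}$.*

**Remark 4.3.** Put $e=L_1\varepsilon/L_0$. Term $j$ of (5) is at least term $j+1$ exactly when $e\le D^{j-1+2^{-j}}$. Every term is therefore the largest on some range, with transitions at $e=D^{1/2},D^{5/4},D^{17/8},\dots$. The ratio $N_{\rm loc}/N_{\rm glob}$ is of order $D$ for $e\le1$, and of order $D^{2^{-j}}$ at the $j$-th transition.

The usual flat threshold cannot reproduce this decay.

**Corollary 4.4.** *Let $L_1,\gamma,\rho>0$. Suppose that per-layer clipping,*

$$x_l^{k+1}=x_l^k+\gamma\min\{\rho,\|g_l^k\|_*\}\operatorname{lmo}(g_l^k),$$

*is a descent method on $\mathcal F$. Then $\gamma\rho\le512/(\sqrt D L_1)$. On the function of Theorem 4.1, it needs more than $\sqrt D L_1\Delta/(2048\varepsilon)$ steps to reach accuracy $\varepsilon$.*

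### 4.2 Deterministic case

We now drop safety and ask only for one method that works for several gaps. Call a local method *deterministic up to selection* if its queries do not depend on the seed and each $\hat x_l$ is one of $x_l^1,\dots,x_l^n$. This includes returning the last iterate, a random iterate, or each layer's own best block. Any fully deterministic method has this form after one extra query.

**Theorem 4.5.** *Let $n\ge D$, $\Delta_0>0$ and $1\le\kappa\le D^{4/3}$. For every local method with $n$ queries that is deterministic up to selection, there are $\Delta\in\{\Delta_0,\kappa\Delta_0\}$ and an $(L_0,0)$-smooth $f\in\mathcal F(\Delta)$ such that*

$$\mathbb E\|\nabla f(\hat x)\|_*\ge\frac{\kappa^{1/4}}{36}\sqrt{\frac{L_0\Delta}{n}}.$$

**Remark 4.6.** The bound is tight. For $(L_0,0)$-smooth $f\in\mathcal F(\Delta)$, uCG has average gradient norm at most $\Delta/(\gamma\rho n)+L_0\gamma\rho/2$ [1, Prop. 4.1]. With $\gamma\rho=\kappa^{1/4}\sqrt{\Delta_0/(L_0n)}$, this is at most $\frac32\kappa^{1/4}\sqrt{L_0\Delta/n}$ for all $\Delta\in[\Delta_0,\kappa\Delta_0]$. The guarantee of GGNC has no dependence on $\kappa$.

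### 4.3 Randomized case

Both lower bounds hide an increase of $f$ between query points. Random probes detect such increases in expectation, and (3) tells each layer how much to slow down.

**Theorem 4.7.** *Let $f\in\mathcal F(\Delta)$ and $\Delta'=\Delta+L_0\mu^2$. For every $n\ge1$, Algorithm 2 satisfies $\mathbb Ef(\bar x^n)\le f(0)+L_0\mu^2$ and*

$$\mathbb E\|\nabla f(\bar x^n)\|_*\le\frac{22\sqrt{L_0\Delta'(n+D^{m+1})}}{n}+\frac{24\,D^{2^{-m-1}}L_1\Delta'}{n}.$$

*In particular, for $m=\lceil\log_2\log_2D\rceil$ and $n\ge D^{m+1}$,*

$$\mathbb E\|\nabla f(\bar x^n)\|_*\le32\sqrt{\frac{L_0\Delta'}{n}}+\frac{34L_1\Delta'}{n}.$$

**Remark 4.8.** Already for $m=0$ the bound is

$$O\Big(\sqrt{\frac{L_0\Delta'}{n}}+\frac{\sqrt D\,(\sqrt{L_0\Delta'}+L_1\Delta')}{n}\Big),$$

so $D$ leaves the leading term. The iterates use neither $\Delta$ nor $n$, and $\mu$ can be arbitrarily small at no cost in queries. Taking $L_0\mu^2\le\Delta_0$ covers all $\Delta\ge\Delta_0$ at once, which corresponds to $\kappa=\infty$ in Theorem 4.5.

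## 5 Related work

**$(L_0,L_1)$-smoothness.** The condition originates with Zhang et al. [3]. Euclidean clipping was analyzed further in [4], and the extension to general norms is due to [1]. In high-dimensional Euclidean space, Carmon et al. [5] proved the lower bound $\Omega(L_0\Delta/\varepsilon^2)$. Liang and Luo [6] strengthened it to $\Omega(N_{\rm glob})$ for all randomized first-order methods. GGNC attains that bound, and Theorem 4.1 exceeds it by a factor of up to $D$ for safe local methods. Crawshaw and Liu [7] give lower bounds for particular AdaGrad variants, whereas ours allow arbitrary local rules.

**Layer-wise methods.** The closest positive result is the analysis of Gluon [8], which obtains descent with local stepsizes under a separate smoothness condition for each layer. Conditions of that kind force $f$ to be a sum of functions of single layers when imposed on all pairs of points, as noted in [9]. Assumption (1) allows the layers to interact. Per-layer and global clipping have also been compared in private training [10, 11], where the clipped objects are per-sample gradients. Definition 2.1 is an optimization analogue of the uncoupled dynamics of Hart and Mas-Colell [12].

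**Techniques.** Hiding changes in function value between gradient queries is a known device. Chewi, Bubeck and Salim [13] use it in one dimension, where they also separate deterministic from randomized methods. Algorithm 2 borrows three further ideas: querying a random point of the step [14], learning stepsizes online from quadratic surrogate losses [15], and random Fourier features [16]. The $\operatorname{sech}$ kernel is classical in matrix analysis [17]. To our knowledge, the recursion behind (4), its matching lower bound, and the use of (3) to share out curvature are new.

## 6 Conclusion

The global dual norm in GGNC is necessary for guaranteed descent at its rate, and the cost of removing it is $N_{\rm loc}/N_{\rm glob}$ up to constants. For adaptivity, it can be replaced by shared randomness but not by any deterministic local rule.

Some questions remain open. For $L_1=0$ and $\kappa>D^{4/3}$, Theorems 4.2 and 4.5 place the deterministic loss in the rate only between $D^{1/3}$ and $D^{1/2}$. We do not know whether the $D^{O(\log\log D)}$ burn-in for matching both terms of the GGNC bound can be made polynomial. Finally, Algorithm 2 uses small differences of exact gradients, and we make no claim about its behavior under noise.

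# Appendix

## A Preliminaries

Write $L(x)=L_0+L_1\|\nabla f(x)\|_*$. Integrating (1) gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12L(x)\|y-x\|^2\quad\text{for }\|y-x\|\le1/L_1.\tag{7}$$

On the ball of radius $1/(2L_1)$ around $x$, (1) gives $L(y)\le\frac32L(x)$. So $\nabla f$ is $\frac32L(x)$-Lipschitz on that ball.

**Lemma A.1.** *The minimum in (4) is attained. The function $\psi$ is nondecreasing and positive for $a>0$, with $\psi(a/2)\ge\psi(a)/2$ and $\psi(a)\le\min\{a/L_0,1/L_1\}$. If $L_1>0$ and $0<t\le\psi_{j+1}(a)$, then*

$$\psi_j\Big(\frac a{DL_1t}\Big)\ge L_1t^2,\tag{8}$$

*with equality when $t=\psi_{j+1}(a)$.*

*Proof.* The case $L_1=0$ is immediate. For $L_1,a>0$, the positive numbers $L_1\psi_j(a)$ tend to $1$ and are eventually below $1$. Their minimum is therefore attained and lies in $(0,1)$. Each $\psi_j$ is increasing, concave and zero at zero, which gives monotonicity and the halving bound. Finally, (8) follows from

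$$\Big(L_1\psi_j\big(\tfrac a{DL_1t}\big)\Big)^{2^j-1}=\frac{(L_1\psi_{j+1}(a))^{2^{j+1}-1}}{L_1t}\ge(L_1t)^{2(2^j-1)}.\qquad\square$$

**Reduction to scalar layers.** Choose functionals $e_l$ with $\|e_l\|_*=1$. Given $F:\mathbb R^D\to\mathbb R$, put $f(x)=F(s)$ with $s_l=\langle e_l,x_l\rangle$. Then

$$\nabla_lf=(\partial_lF)e_l,\qquad \|\nabla f\|_*=\|\nabla F\|_1,\qquad \inf f=\inf F.$$

The map $x\mapsto s$ is $1$-Lipschitz into $\ell_\infty$, so (1) passes from $F$ to $f$, as does convexity. A local method on $\mathcal X$ induces one on $\mathbb R^D$, which inherits safety and determinism up to selection. It thus suffices to prove the lower bounds on $(\mathbb R^D,\ell_\infty)$.

For matrices we write $\|H\|=\|H\|_{\infty\to1}$, which is at most $\sum_{l,i}|H_{li}|$.

**Lemma A.2.** *If $\nabla F$ is locally Lipschitz and $\|\nabla^2F\|\le\frac12(L_0+L_1\|\nabla F\|_1)$ almost everywhere, then $F$ satisfies (1).*

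*Proof.* The right side is continuous, so it bounds the local Lipschitz constant of $\nabla F$ at every point. Take a segment of length $d\le1/L_1$ starting at $s$. Let $U$ be the maximum of $\|\nabla F(\cdot)-\nabla F(s)\|_1$ on it. Then

$$U\le\tfrac d2\big(L(s)+L_1U\big)\le\tfrac d2L(s)+\tfrac U2,$$

so $U\le dL(s)$. $\square$

**Lemma A.3 (Staircases).** *Let $Q\subset\mathbb R$ have at most $n$ points and let $Y>0$. There are $C^1$ functions $\sigma=\sigma_{Q,Y}$ and $\theta=\theta_{Q,Y}$ whose derivatives vanish on $Q$, such that:*

*(i) $\sigma(0)=0$, $|\sigma(s)-s|\le Y$, $0\le\sigma'\le4$, and $\sigma'$ is $16n/Y$-Lipschitz;*

*(ii) $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[Y,\infty)$, $0\le\theta'\le4/Y$, and $\theta'$ is $16n/Y^2$-Lipschitz.*

*Proof.* Split each interval $[pY,(p+1)Y]$, $p\in\mathbb Z$, into $2n$ equal cells, and choose $n$ cells whose interiors avoid $Q$. Let $\sigma'$ be a symmetric tent of height $4$ on each chosen cell, and zero elsewhere. Each tent has area $Y/n$ and slopes $\pm16n/Y$. With $\sigma(0)=0$ we get $\sigma(pY)=pY$, and (i) follows by monotonicity. For (ii), take $\theta=\sigma/Y$ on $[0,Y]$ and extend it by constants. $\square$

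To make functions bounded below, we use

$$\chi_R(y)=\begin{cases}y,&y\ge-R,\\-2R+Re^{1+y/R},&y<-R.\end{cases}$$

This function is $C^1$, convex and strictly increasing. It satisfies $\inf\chi_R=-2R$, $\chi_R'\le1$, and $\chi_R''\le\chi_R'/R$ away from $-R$.

## B Proofs for Section 4

### B.1 Safe methods

Fix a safe local method with $n$ queries, and fix its seed. For a $C^1$ function $\varphi:\mathbb R\to\mathbb R$, run layer $l$ alone, answering each query $s$ with $\varphi'(s)$. Let $Q_l(\varphi)$ be its set of queries and $X_l(\varphi)$ its output. Write $X_l[b]$ for the output when $\varphi(s)=-bs$. Call $\varphi$ a *$(b,M)$-ramp* if $\varphi(0)=0$, $-b\le\varphi'\le0$, and $\varphi'$ is $M$-Lipschitz.

**Lemma B.1.** *Let $\varphi$ be a $(b,M)$-ramp with $X:=X_i(\varphi)>0$. If $b'\ge0$ and $8M\le L_0+L_1(D-1)b'$, then*

$$\frac{MX^2}{16n}\le bX+b'\sum_{l\ne i}X_l[b'].$$

*Proof.* Let $\theta=\theta_{Q_i(\varphi),X}$ and

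$$F_0(s)=\varphi(s_i)+\frac{MX^2}{16n}\theta(s_i)-b'\sum_{l\ne i}s_l .$$

Since $\theta'=0$ on $Q_i(\varphi)$, induction on the queries shows that layer $i$ receives the same answers on $F_0$ as on $\varphi$. The other layers always receive $-b'$. The output on $F_0$ therefore has $\hat s_i=X$ and $\hat s_l=X_l[b']$ for $l\ne i$.

The quantity $\Gamma=\sup\|\nabla F_0\|_1$ is finite. Since $\|\nabla F_0\|_1\ge(D-1)b'$, almost everywhere

$$\|\nabla^2F_0\|\le2M\le\tfrac14\big(L_0+L_1\|\nabla F_0\|_1\big).$$

Choose $R\ge4\Gamma^2/L_0$ so large that $F_0>-R$ at all $n$ queries, and put $F=\chi_R\circ F_0$. The method behaves identically on $F$ and $F_0$. As $\nabla F=\chi_R'(F_0)\nabla F_0$, almost everywhere

$$\|\nabla^2F\|\le\chi_R'(F_0)\|\nabla^2F_0\|+\Gamma^2/R\le\tfrac12\big(L_0+L_1\|\nabla F\|_1\big).$$

Hence $F\in\mathcal F$ by Lemma A.2. Safety and strict monotonicity of $\chi_R$ give $F_0(\hat s)\le F_0(0)=0$. The claim follows from $\theta(X)=1$ and $\varphi(X)\ge-bX$. $\square$

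**Lemma B.2.** *Let $j\ge1$, with $j=1$ if $L_1=0$. Let $b>0$ and $t=\psi_j(b)$. Every $(b,\frac b{16t})$-ramp $\varphi$ satisfies $X_i(\varphi)\le512nt$ for all $i$.*

*Proof.* We use induction on $j$. Put $M=b/(16t)$ and suppose that $X=X_i(\varphi)>512nt$.

If $j=1$, take $b'=0$. Then $8M=L_0/2$.

If $j\ge2$, take $b'=b/(DL_1t)$. Then $L_1(D-1)b'\ge b/(2t)=8M$. The function $s\mapsto-b's$ is a ramp for every Lipschitz constant. The induction hypothesis and the equality case of (8) therefore give

$$X_l[b']\le512n\,\psi_{j-1}(b')=512nL_1t^2.$$

In both cases Lemma B.1 applies, and $b'\sum_{l\ne i}X_l[b']\le512nbt$. Thus

$$\frac{bX^2}{256nt}\le bX+512nbt<2bX.$$

This gives $X<512nt$, a contradiction. $\square$

**Proof of Theorem 4.1.** Put

$$b=\frac{2\varepsilon}D,\qquad \varphi(s)=\frac1D\chi_{\Delta/2}(-2\varepsilon s),\qquad F(s)=\sum_l\varphi(s_l).$$

The function $F$ is convex, has gap $\Delta$, and satisfies $\|\nabla F\|_1\le2\varepsilon$. Also $\varphi''\le(4\varepsilon/\Delta)|\varphi'|$ almost everywhere. Using $N_{\rm glob}\ge16$,

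$$\|\nabla^2F\|\le\frac{4\varepsilon}\Delta\|\nabla F\|_1\le\frac14\Big(\frac{L_0}{\varepsilon}+L_1\Big)\|\nabla F\|_1\le\frac12\big(L_0+L_1\|\nabla F\|_1\big).$$

So $F\in\mathcal F(\Delta)$.

Choose $j$ with $t:=\psi_j(b)=\psi(b)$. By Lemma A.1, $t\le2\Delta/(\varepsilon N_{\rm loc})$. Since $N_{\rm loc}\ge4096$, the Lipschitz constant $4\varepsilon b/\Delta$ of $\varphi'$ is at most $b/(16t)$. Lemma B.2 now gives, for every layer,

$$\hat s_l=X_l(\varphi)\le512nt\le\frac\Delta{4\varepsilon}.$$

On $(-\infty,\Delta/(4\varepsilon)]$ we have $\varphi'=-b$. Hence $\|\nabla F(\hat s)\|_1=2\varepsilon$. $\square$

**Proof of Theorem 4.2.** We may assume $G>0$. Let

$$a_l=\|\nabla_lf(x)\|_*,\qquad a=\max_la_l,\qquad t=\psi(a),\qquad P=\sum_la_l\psi(a_l).$$

The step has norm at most $t/3\le1/L_1$, so (7) gives

$$f(T(x))\le f(x)-\tfrac13P+\tfrac1{18}(L_0+L_1G)t^2.$$

We have $L_0t^2\le at\le P$. If $L_1>0$, we bound $L_1Gt^2$ by splitting the layers.

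*Case I: $a_l\ge a/(DL_1t)$.* Since $t\le\psi_{j+1}(a)$ for every $j$, (8) gives $\psi(a_l)\ge L_1t^2$. These layers contribute at most $P$.

*Case II: $a_l<a/(DL_1t)$.* These gradient norms sum to at most $a/(L_1t)$, so they contribute at most $at\le P$.

*Combining the cases.* We obtain $f(T(x))\le f(x)-P/6$. The layers with $a_l\ge G/(2D)$ carry at least half of $G$, so

$$P\ge\tfrac G2\psi\big(\tfrac G{2D}\big)\ge\tfrac G4\psi\big(\tfrac GD\big).$$

This proves (6).

Write $G_k=\|\nabla f(x^k)\|_*$. Telescoping gives $\sum_kG_k\psi(G_k/D)\le24\Delta$. Whenever $G_k>\varepsilon/2$, we have $\psi(G_k/D)\ge\frac12\psi(\varepsilon/D)$. Therefore

$$\frac1n\sum_{k=1}^nG_k\le\frac\varepsilon2+\frac{48\Delta}{n\,\psi(\varepsilon/D)},$$

which is at most $\varepsilon$ for $n\ge96N_{\rm loc}$. $\square$

**Proof of Corollary 4.4.** One step of the method is a safe local method with $n=1$ and $X_l[b]=\gamma\min\{\rho,b\}$. Apply Lemma B.1 with

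$$\varphi(s)=-\rho s,\qquad X=\gamma\rho,\qquad M=\frac{32}\gamma,\qquad b'=\frac{512}{DL_1\gamma}.$$

Its hypothesis holds because $8M=DL_1b'/2\le L_1(D-1)b'$. The lemma gives $2\rho X\le\rho X+D\gamma b'^2$, and hence

$$X^2\le D\gamma^2b'^2=\frac{512^2}{DL_1^2}.$$

On the function of Theorem 4.1, the gradient norm is still $2\varepsilon$ after $k$ steps if $k\gamma\rho\le\Delta/(4\varepsilon)$. This gives the second claim. $\square$

### B.2 Deterministic case

**Proof of Theorem 4.5.** Dividing $f$ by $L_0$, we may take $L_0=1$. Set

$$q=\sqrt{\Delta_0/n},\qquad g=\frac{\kappa^{3/4}q}{16D}\le\frac q{16},\qquad X=8\kappa^{1/4}nq.$$

Define $\varphi$ by $\varphi(0)=0$ and the following derivative: $\varphi'$ equals $-g$ on $(-\infty,X]$, rises linearly to $0$ on $[X,X+2Dg]$, and is $0$ afterwards.

Then $F_A(s)=\sum_l\varphi(s_l)$ is $(1,0)$-smooth. Since $\sqrt\kappa\le n$, its gap is

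$$DgX+(Dg)^2=\frac{\kappa\Delta_0}2+\frac{\kappa^{3/2}\Delta_0}{256n}\le\kappa\Delta_0.$$

Run the method on $F_A$.

*Case I: every layer has $\mathbb P(\hat s_l\le X)\ge\frac12$.* Then

$$\mathbb E\|\nabla F_A(\hat s)\|_1\ge\frac{Dg}2=\frac{\kappa^{1/4}}{32}\sqrt{\frac{\kappa\Delta_0}n},$$

which proves the claim with $\Delta=\kappa\Delta_0$.

*Case II: some layer $i$ has $\mathbb P(\hat s_i>X)>\frac12$.* Let $p^1,\dots,p^n$ be its queries and let $Q$ be their set. Put

$$\sigma=\sigma_{Q,\,64ng},\qquad\theta=\theta_{Q,X},\qquad g'=\frac X{144n}=\frac{\kappa^{1/4}q}{18}.$$

Choose another layer $l$. Let $Q'$ be its set of queries when it is given the answers $-g'\theta(p^1),\dots,-g'\theta(p^n)$. Neither $Q$ nor $Q'$ depends on the seed. Define

$$U(y)=g'\big(X+\sigma_{Q',X}(y)-y\big),\qquad F_B(s)=\varphi(s_i)+g\sigma(s_i)+\theta(s_i)U(s_l).$$

By Lemma A.3, $U'=-g'$ on $Q'$, and

$$0\le U\le2g'X,\qquad |U'|\le3g',\qquad |U''|\le16ng'/X.$$

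Consequently, almost everywhere,

$$\begin{aligned}\|\nabla^2F_B\|&\le|\varphi''|+g|\sigma''|+|\theta''|U+2\theta'|U'|+|U''|\\&\le\frac1{2D}+\frac14+\frac{(32n+24+16n)g'}X\le1.\end{aligned}$$

We have $F_B(0)=0$. Since $\varphi(s)\ge-gs$ and $\theta U\ge0$,

$$F_B(s)\ge g\big(\sigma(s_i)-s_i\big)\ge-64ng^2\ge-\Delta_0.$$

Thus $F_B$ is $(1,0)$-smooth with gap at most $\Delta_0$.

Now run the method on $F_B$. On $Q\times Q'$ we have $\partial_iF_B=\varphi'(s_i)$ and $\partial_lF_B=-g'\theta(s_i)$. By induction on $k$, layer $i$ queries $p^k$ and has the same history as on $F_A$, while layer $l$ receives exactly the answers used to define $Q'$.

So $\hat s_i>X$ with probability above $\frac12$, and $\hat s_l\in Q'$ always. On this event $|\partial_lF_B(\hat s)|=g'$. Hence

$$\mathbb E\|\nabla F_B(\hat s)\|_1\ge\frac{g'}2=\frac{\kappa^{1/4}}{36}\sqrt{\frac{\Delta_0}n}.\qquad\square$$

### B.3 Randomized case

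We first turn (3) into a statement about gradient differences, without assuming that $f$ is twice differentiable. Write $G_k=\|\nabla f(x^k)\|_*$ and $\Lambda_k=\frac32(L_0+L_1G_k)$. Let $\mathbb E_k$ denote expectation conditional on the randomness of the rounds before $k$. That randomness determines $x^k$, $a$, $v$, $r$, $\tilde x$ and $x^{k+1}$ in round $k$.

**Lemma B.3.** *In round $k$ of Algorithm 2, $\sum_l|c_l|\le\Lambda_k$ and*

$$f(\tilde x)\le f(x^k)-\sum_la_lr_l+\mathbb E_k\sum_lc_lr_l^2+\Lambda_k\Big(\frac{Dh_k}{\mu_k}\|r\|_\infty^2+2\mu_k\|r\|_\infty\Big).$$

*Proof.* Put $F(s)=f(x^k+(s_lv_l)_l)$. On $\|s\|_\infty\le1/(2L_1)$, the map $\nabla F$ is $\Lambda_k$-Lipschitz from $\ell_\infty$ to $\ell_1$. All arguments of $F$ below have norm at most $3\rho\le1/(4L_1)$. The first claim follows from $|z_l|\le1$ and

$$c_l=\frac{z_l}{h_k}\big(\partial_lF(tr+u+h_kz)-\partial_lF(tr+u)\big).$$

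Let $p$ be the density of $u$, and let $\bar F(s)=\mathbb E_uF(s+u)$. Its Hessian

$$H(s)=\int\nabla^2F(y)\,p(y-s)\,dy$$

is symmetric. The $L^1$ distance between $p(\cdot-s)$ and $p(\cdot-s')$ is at most $D\|s-s'\|_\infty/\mu_k$. Therefore

$$\|H(s)-H(s')\|\le\frac{\Lambda_kD}{\mu_k}\|s-s'\|_\infty.$$

Since $\mathbb E_uc_l=z_l\int_0^1\big(H(tr+\vartheta h_kz)z\big)_l\,d\vartheta$, it follows that

$$\Big|\mathbb E_u\sum_lc_lr_l^2-\sum_lr_l^2z_l\big(H(tr)z\big)_l\Big|\le\frac{\Lambda_kDh_k}{\mu_k}\|r\|_\infty^2.$$

By (3) and Taylor's formula, the expectation of the second sum over $\omega,\zeta,t$ is

$$\int_0^1(1-t)\,r^\top H(tr)r\,dt=\int_0^1\langle\nabla\bar F(tr)-\nabla\bar F(0),r\rangle\,dt.$$

As $\|\nabla\bar F-\nabla F\|_1\le\Lambda_k\mu_k$, replacing $\bar F$ by $F$ changes the last integral by at most $2\Lambda_k\mu_k\|r\|_\infty$. After this replacement it equals $f(\tilde x)-f(x^k)+\sum_la_lr_l$. $\square$

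**Proof of Theorem 4.7.** Define

$$\Phi(A,B)=\max_{0\le w\le\rho}\{Aw-4Bw^2\}\ge0,\qquad V_k=f(x^k)+\sum_l\Phi(A_l^{k-1},B_l^k).$$

The maximizer is $\min\{\rho,A/(8B)\}$, and $V_1=f(0)$. By induction, each iterate is bounded uniformly in the seed, so all expectations below are finite. We show that

$$\mathbb E_kV_{k+1}\le V_k+\frac{L_0\mu^2}{2k^2}.\tag{9}$$

Put $\delta_l=B_l^{k+1}-B_l^k=|c_l|+6L_0/D$. The step $r_l$ is the maximizer for $(A_l^k,B_l^k)$. Let $r_l'$ be the maximizer for $(A_l^k,B_l^{k+1})$. Then

$$\Phi(A_l^k,B_l^{k+1})\le\Phi(A_l^k,B_l^k)-4\delta_lr_l'^2\le\Phi(A_l^{k-1},B_l^k)+a_lr_l-4\delta_lr_l'^2.\tag{10}$$

*Case I: $L_1G_k\le KL_0$.* Here $\Lambda_k\le3KL_0$, so $\delta_l\le6KL_0\le B_l^k$. Hence $r_l'\ge r_l/2$, and

$$4\delta_lr_l'^2\ge\delta_lr_l^2.$$

Let $\tau=Dh_k/\mu_k=1/(KD)$. By Young's inequality, the last term in Lemma B.3 is at most

$$3KL_0\Big(2\tau\|r\|_\infty^2+\frac{\mu_k^2}\tau\Big)\le\frac{6L_0}D\sum_lr_l^2+\frac{L_0\mu^2}{2k^2}.$$

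Since $f(x^{k+1})\le f(\tilde x)$ by (6), we obtain

$$f(x^{k+1})\le f(x^k)-\sum_la_lr_l+\mathbb E_k\sum_l\delta_lr_l^2+\frac{L_0\mu^2}{2k^2}.$$

Summing (10) over the layers, taking $\mathbb E_k$, and adding the result to this inequality proves (9).

*Case II: $L_1G_k>KL_0$.* Here $L(x^k)\le2L_1G_k$. By (7) and (1),

$$f(\tilde x)\le f(x^k)-\sum_la_lr_l+L_1G_k\rho^2,\qquad\|\nabla f(\tilde x)\|_*\ge(1-2L_1\rho)G_k\ge\frac{G_k}2.$$

By (6) and Lemma A.1, the step $T$ then decreases $f$ by at least $G_k\psi(G_k/D)/96$.

For every $j\ge1$ we have $2^m(j-m)\le2^{j-1}\le2^j-1$. Hence

$$L_1\psi_j(G_k/D)\ge D^{(m-j)/(2^j-1)}\ge D^{-2^{-m}}=144L_1^2\rho^2.$$

So the decrease is at least $L_1G_k\rho^2$, and

$$f(x^{k+1})\le f(x^k)-\sum_la_lr_l.$$

Together with (10), this gives $V_{k+1}\le V_k$.

*Combining the cases.* Summing (9) gives $\mathbb EV_k\le f(0)+L_0\mu^2$ for all $k$. Since $\Phi\ge0$, the bound on $\mathbb Ef(\bar x^n)$ follows. Since $f(x^{n+1})\ge f(0)-\Delta$, we also get

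$$\mathbb E\sum_l\Phi(A_l^n,B_l^{n+1})\le\Delta'.$$

Let $S=\sum_{k\le n}G_k=\sum_lA_l^n$. By the first part of Lemma B.3,

$$\sum_lB_l^{n+1}\le6KDL_0+6L_0n+\sum_{k\le n}\Lambda_k\le\tfrac{15}2L_0(n+KD)+\tfrac32L_1S.$$

Evaluate every maximum defining $\Phi$ at the same $w\in(0,\rho]$. Because $6L_1w\le\frac12$,

$$\sum_l\Phi(A_l^n,B_l^{n+1})\ge\tfrac12wS-30w^2L_0(n+KD).$$

Taking expectations,

$$\mathbb ES\le\frac{2\Delta'}w+60wL_0(n+KD).$$

With $w=\min\big\{\rho,\sqrt{\Delta'/(30L_0(n+KD))}\big\}$ this yields

$$\mathbb ES\le22\sqrt{L_0\Delta'(n+KD)}+\frac{2\Delta'}\rho.$$

Dividing by $n$ proves the general bound. For $m=\lceil\log_2\log_2D\rceil$ we have $D^{2^{-m-1}}\le\sqrt2$, and $n\ge D^{m+1}$ gives $n+KD\le2n$. The last claim follows. $\square$
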